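\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\loc}{\mathrm{loc}}
\renewcommand{\epsilon}{\varepsilon}

\title{Order-optimal non-adaptive group testing with continuous loads\\ and a fixed number of pools per item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing with loads, a test returns the largest load present in a pool. We consider $N$ items that are independently defective with probability $p\le1/2$, where $pN\ge1$, with independent loads of a common atomless law. The tests are exact and non-adaptive, and each item enters at most $L$ pools, for a fixed $L\ge2$. We determine the best trade-off between the number of tests and the mean number of misclassified items, up to constant factors in both. When $N$ is a power of $pN$, this gives the order of the number of tests needed for exact recovery. Its exponent alternates between flat and increasing pieces.

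Joly and Mallein showed that order $p^{1-1/(L+1)}$ tests per item suffice to keep the mean number of errors per batch below a constant $\alpha$. For $0<\alpha<1$ and a free choice of the batch size $N\ge1/p$, we prove that the optimal order is $p^{1-1/\ell}$, with $\ell=\max(2L-1,\lfloor L^2/4\rfloor+L-1)$. An explicit design attains it. For decoders that classify each item from its own pools only, $\ell$ is replaced by $\lfloor(L+1)^2/4\rfloor+1$.
\end{abstract}

\section{Introduction}

Group testing looks for the few defective members of a large collection by testing pools instead of single items. It goes back to Dorfman \cite{Dor43}, and \cite{AJS19} surveys its mathematical theory. We deal with \emph{non-adaptive} algorithms, in which all pools are fixed before any result is read. Motivated by RT-qPCR, Joly and Mallein \cite{JM20} studied tests that return the largest load in the pool. They observed that equal readings in several pools help to locate a defective item. We determine how much can be gained from these readings when a sample can only be divided a fixed number of times.

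\paragraph{Loads and divisible samples.}
A batch consists of $N$ items with independent loads $X_u$. With probability $1-p$ the item $u$ is non-defective and $X_u=0$. Otherwise $X_u$ is uniform on $(0,1]$; any other atomless law gives the same problem. A pool $t$ is a set of items, and its \emph{reading} is $V_t=\max_{u\in t}X_u$. Throughout the article,
\[
 L\ge2\text{ is fixed},\qquad p\le1/2,\qquad k:=pN\ge1 .
\]
The letter $C\ge 1$ denotes constants that depend only on $L$.

A \emph{design} is a family of pools such that the set $\cP_u$ of pools containing $u$ has at most $L$ elements, for every $u$. An \emph{algorithm} is a design together with a \emph{decoder}, which declares each item positive or negative from the readings. The decoder is \emph{local} if its verdict on $u$ depends only on $(V_t,\,t\in\cP_u)$. We write $M$ for the number of misclassified items, counting both false positives and false negatives. As in \cite{JM20}, the \emph{efficiency} is the number of tests divided by $N$.

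\paragraph{Known results.}
The algorithm of \cite{JM20} places $n^2$ items on a grid, tests the lines in $L$ directions, and uses a local decoder. For continuous loads and fixed $L$, Section~5 of that article gives two guarantees as $p\to0$. An efficiency of order $p\,\epsilon^{-1/(L-1)}$ suffices for $\E M\le\epsilon k$, and an efficiency of order
\begin{equation}\label{eqn:JM}
 p^{1-1/(L+1)}
\end{equation}
suffices for $\E M\le\alpha$, with $\alpha$ constant. No matching lower bounds are proved there.

The same measurement is studied under the name of tropical group testing. Wang, Gabrys and Vardy \cite{WGV22} give zero-error schemes in which samples may be added with delays, including one for two defectives and two pools per item. Paligadu, Johnson and Aldridge \cite{PJA23} analyse Bernoulli designs with a fixed number of load levels and no bound on the number of pools per item.

For binary tests, a bound of $L$ pools per item was studied in \cite{GGJZ17,TS20,GHP20}, and in \cite{IKO17} for zero error. With exactly $k=N^\theta$ defectives, Gebhard et al.\ \cite{GHP20} prove that exact recovery needs at least of order
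\begin{equation}\label{eqn:binary}
 k\max\big\{(N/k)^{1/L},\,k^{1/L}\big\}
\end{equation}
binary tests, when this quantity is $o(N)$. In particular the efficiency is at least of order $p^{1-1/L}$. We are not aware of an earlier determination of the optimal order for tests with loads.

\paragraph{The optimal number of tests.}
For a real number $T\in[k,N]$, set
\[
 \lambda=\frac kT,\qquad D_j=\frac{N}{T^{L-j}},\qquad J(T)=\{j\in\{0,\dots,L\}:D_j>1\}.
\]
Note that $L\in J(T)$. We define
\[
 F_j(T)=k\lambda^j\min(1,D_j\lambda^j)\quad(0\le j<L),\qquad F_L(T)=k\lambda^L,
\]
and
\begin{equation}\label{eqn:F}
 F(T)=\max_{j\in J(T)}F_j(T),\qquad F^\loc(T)=\max_{j\in J(T)}k\lambda^j .
\end{equation}
Informally, about $k\lambda^j$ defectives have $j$ of their pools masked by larger loads. About $D_j$ items pass through the $L-j$ pools where such a defective is still seen. One of them can be mistaken for it when its own $j$ other pools are masked too, which has probability about $\lambda^j$.

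We prove that $CT$ tests suffice to obtain $\E M\le CF(T)$, and that every algorithm with at most $T/C$ tests has $\E M\ge F(T)/C$. The same holds for local decoders with $F^\loc$ in place of $F$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This gives the threshold for exact recovery when $N=k^\nu$, for every $\nu>1$ (Theorem~\ref{thm:threshold}). For instance, if $L=3$ and $N=k^6$, the threshold is of order $k^2$. Binary tests need at least order $k^{8/3}$, and a square grid uses order $k^3$.

We then optimize over the batch size under the criterion $\E M\le\alpha<1$ (Theorem~\ref{thm:efficiency}). The denominator $L+1$ in \eqref{eqn:JM} is optimal only for $L=2$. The optimal denominator grows like $L^2/4$. In contrast, the order $p\,\epsilon^{-1/(L-1)}$ cannot be improved for small fixed $\epsilon$ (Remark~\ref{rem:rate}).

\paragraph{Organization of the paper.}
Section~\ref{sec:algo} describes a design and two decoders, and Section~\ref{sec:upper} bounds the number of errors. Section~\ref{sec:lower} proves the lower bound. We deduce the recovery threshold in Section~\ref{sec:threshold} and the optimal efficiency in Section~\ref{sec:efficiency}. The last two sections compare the algorithms and discuss the limits of the model.

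\section{The Polynomial Pool Testing algorithm}\label{sec:algo}

We replace the square grid by a grid of higher dimension. The design is the Reed--Solomon construction of Kautz and Singleton \cite{KS64}, which was used with a bounded number of pools per item in \cite{IKO17}. We restrict the leading coefficient in order to tune the batch size.

\paragraph{Defining the items and the pools.}
Let $n\ge L$ be a prime, and let $2\le m\le L$ and $1\le h\le n$ be integers. The items are the polynomials $f\in\mathbb F_n[z]$ of degree at most $m-1$ whose coefficient of $z^{m-1}$ belongs to $\{0,\dots,h-1\}$. Thus $N=hn^{m-1}$. The $Ln$ pools are the sets
\[
 \{f:f(a)=b\},\qquad a\in\{0,\dots,L-1\},\quad b\in\mathbb F_n .
\]
We call $a$ the \emph{direction} of the pool. For $m=2$ and $h=n$ this is the grid of \cite{JM20}, up to the choice of the directions.

\begin{lemma}\label{lem:poly}
Any $r\le m-1$ pools of distinct directions have exactly $N/n^r$ items in common. Two distinct items share at most $m-1$ pools.
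\end{lemma}

\begin{proof}
Fix the coefficient of $z^{m-1}$. By Lagrange interpolation, there are $n^{m-1-r}$ ways to choose the other coefficients so as to take prescribed values at $r$ points. For the second claim, a nonzero polynomial of degree at most $m-1$ has at most $m-1$ roots.
\end{proof}

\paragraph{Computation of the positives.}
We use two decoders. In both, an item that is not declared positive is declared negative.
\begin{description}
 \item[Counting decoder:] declare $u$ positive if $\min_{t\in\cP_u}V_t$ is positive and is attained in at least $m$ pools of $u$.
 \item[Matching decoder:] for each positive value $x$ among the readings, call an item $v$ \emph{compatible} with $x$ if
 \[
  \{t\in\cP_v:V_t\le x\}=\{t:V_t=x\}.
 \]
 If exactly one item is compatible with $x$, declare it positive.
\end{description}
The counting decoder is local, and for $m=2$ it is the rule of \cite{JM20}. The matching decoder can be applied to any design. It is close to the tropical DD algorithm of \cite{PJA23}, but it also uses the fact that all pools reading $x$ contain the same defective.

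\begin{lemma}\label{lem:decoders}
The following statements hold almost surely.
\begin{enumerate}
 \item On the polynomial design, or on any subset of its items, the counting decoder has no false positive. If it misses a defective $u$, then at least $L-m+1$ pools of $u$ contain another defective.
 \item On any design, the matching decoder has no false positive. If it misses a defective $u$, then either every pool of $u$ contains another defective, or there is an item $v\ne u$ with $\cP_u\cap\cP_v\ne\emptyset$ such that every pool of $\cP_u\triangle\cP_v$ contains a defective other than $u$ and $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Almost surely the positive loads are distinct. If $m$ pools of $u$ read $x>0$, then the item of load $x$ lies in all of them, so it is $u$ by Lemma~\ref{lem:poly}. Conversely, if $u$ is the only defective in $m$ of its pools, then these pools read $X_u$, which is the smallest reading of a pool of $u$. This proves the first statement.

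Now let $X_u=x>0$ and $S=\{t:V_t=x\}$. Then $S=\{t\in\cP_u:V_t\le x\}$. If $S$ is empty, every pool of $u$ contains a larger load. Otherwise $u$ is compatible with $x$, so no other item is declared positive on account of $x$. If $u$ is missed in this case, some $v\ne u$ is compatible with $x$. Then $S\subset\cP_u\cap\cP_v$, and hence $X_v\le x$. Every pool of $\cP_u\triangle\cP_v$ reads more than $x$, and this reading comes from a third item.
\end{proof}

\section{Computation of the number of false negatives}\label{sec:upper}

One defective may mask several pools at once. The next lemma gives a condition under which this only affects constants.

\begin{lemma}\label{lem:cover}
Let $\mathcal Q$ be a set of $r\ge1$ pools and $I$ a set of items. Suppose that the sets $\cP_w$, $w\in I$, are deterministic, or are independent of each other and of the loads. If
\[
 p\sum_{w\in I}\P(B\subset\cP_w)\le\mu^{|B|}\quad\text{for every nonempty }B\subset\mathcal Q,
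\]
then the probability that every pool of $\mathcal Q$ contains a defective of $I$ is at most $r^r\mu^r$.
\end{lemma}

\begin{proof}
On this event, choose a defective of $I$ in each pool of $\mathcal Q$. This yields a partition $B_1,\dots,B_b$ of $\mathcal Q$ and distinct defectives $w_1,\dots,w_b$ with $B_i\subset\cP_{w_i}$. For a given partition, independence and a union bound show that such items exist with probability at most $\prod_i\mu^{|B_i|}=\mu^r$. There are at most $r^r$ partitions.
\end{proof}

\begin{proposition}\label{prop:poly}
Consider the polynomial design, and let $\mu=k/n$.
\begin{enumerate}
 \item The counting decoder satisfies $\E M\le Ck\mu^{L-m+1}$. The same bound holds if some items are removed from the batch.
 \item Let $j=L-m+2$. If $j\le m$, the matching decoder satisfies $\E M\le Ck(\mu^j+h\mu^{2j-2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an item $u$. By Lemma~\ref{lem:poly}, any $r\ge1$ pools of $u$ have at most $N/n^r$ common items other than $u$; there are none when $r\ge m$. Since $k\ge1$, we have $pN/n^r\le\mu^r$. Lemma~\ref{lem:cover} then gives, for $1\le i\le L$,
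\begin{equation}\label{eqn:masked}
 \P(\text{at least $i$ pools of $u$ contain a defective other than $u$})\le C\mu^i .
\end{equation}
This event is independent of $X_u$, and it can only shrink when items are removed. The first claim follows from Lemma~\ref{lem:decoders}.

For the second claim, every $v\ne u$ satisfies $|\cP_u\setminus\cP_v|\ge L-m+1=j-1$. Suppose that $u$ is missed and that the event in \eqref{eqn:masked} fails for $i=j$. Then Lemma~\ref{lem:decoders} provides an item $v$, and it must share exactly $m-1$ pools with $u$. There are at most $\binom L{m-1}h$ such items.

For each of them, the $2j-2$ pools of $\cP_u\triangle\cP_v$ lie in $j-1\le m-1$ directions. Any $r$ of these pools have at most $N/n^r$ common items: there are none if two pools have the same direction, and otherwise Lemma~\ref{lem:poly} applies. By Lemma~\ref{lem:cover}, they all contain a defective other than $u,v$ with probability at most $C\mu^{2j-2}$, independently of $X_u$. We conclude by summing over $v$ and $u$.
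\end{proof}

The second part of this proposition does not cover all parameters. For the general case we use a random design from which some items are deleted.

\begin{theorem}\label{thm:upper}
Let $T\in[k,N]$. There is an algorithm with at most $CT$ tests and $\E M\le CF(T)$. There is also an algorithm with a local decoder, at most $CT$ tests and $\E M\le CF^\loc(T)$. Almost surely, neither has a false positive.
\end{theorem}

\begin{proof}
If $T=N$, test the items individually. If $N>T^L$, then $0\in J(T)$ and $F(T)=F^\loc(T)=k$, so it is enough to declare every item negative. Otherwise, let $m\in\{2,\dots,L\}$ be such that $T^{m-1}<N\le T^m$. Then $J(T)=\{L-m+1,\dots,L\}$.

For the local algorithm, take a prime $n\in[LT,2LT]$ and $h=\lceil N/n^{m-1}\rceil\le n$. The polynomial design has between $N$ and $N+n^{m-1}\le CN$ items, and we keep $N$ of them. Proposition~\ref{prop:poly} gives $\E M\le Ck\lambda^{L-m+1}=CF^\loc(T)$.

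For the other algorithm, let $q=\lceil2^{L+4}T\rceil$. Give $2N$ items independent uniform words in $\{1,\dots,q\}^L$. There are $Lq$ pools, and the pool $(a,b)$ contains the items whose $a$-th letter is $b$. Call an item \emph{spoiled} if its word agrees with that of another item in at least $m$ positions. This has probability at most $2N\cdot2^Lq^{-m}\le1/8$. By Markov's inequality, more than $N$ items are spoiled with probability at most $1/4$.

Let $B_{u,L}$ be the event that every pool of $u$ contains a defective other than $u$. For $j\in J(T)\setminus\{L\}$, let $B_{u,j}$ be the event that, for some $v$ whose word differs from that of $u$ in exactly $j$ positions, every pool of $\cP_u\triangle\cP_v$ contains a defective other than $u$ and $v$. None of these events involves $X_u$.

A random item lies in $r\ge1$ given pools with probability at most $q^{-r}$, and $2kq^{-r}\le(2k/q)^r\le\lambda^r$. Thus Lemma~\ref{lem:cover} applies with $\mu=\lambda$, conditionally on the word of $u$, or on the words of $u$ and $v$. On $B_{u,j}$, some $j$ pools of $u$ contain another defective, so $\P(B_{u,j})\le C\lambda^j$. For $j<L$, a union bound over $v$ also gives
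\[
 \P(B_{u,j})\le 2N\binom Ljq^{j-L}\cdot C\lambda^{2j}\le CD_j\lambda^{2j}.
\]
Therefore the random variable $R=p\sum_u\sum_{j\in J(T)}\P(B_{u,j}\mid\text{words})$ satisfies $\E R\le CF(T)$.

By Markov's inequality again, there is a choice of words with $R\le2\E R$ and at most $N$ spoiled items. Keep $N$ unspoiled items and use the matching decoder. Two kept words differ in at least $L-m+1$ positions. By Lemma~\ref{lem:decoders}, a defective $u$ can be missed only if $B_{u,j}$ occurs for some $j\in J(T)$. Hence $\E M\le R\le CF(T)$.
\end{proof}

\section{A lower bound for every design}\label{sec:lower}

We now show that no design does better, whatever its pool sizes and overlaps. The use of correlation inequalities to produce fully masked items comes from the binary literature \cite{MT11,Ald19,CGHL19}. Exposing the defectives in two rounds is used in \cite{GHP20}, and counting shared subsets of pools is classical for cover-free families \cite{EFF85}. Here we need, for every $j$, pairs of \emph{partly} masked items that cannot be told apart.

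We use two standard facts on independent Bernoulli variables. Harris' inequality \cite{Har60} states that the probability of an intersection of increasing events is at least the product of their probabilities, and likewise for decreasing events. The Efron--Stein inequality \cite[Theorem~3.1]{BLM13} gives $\Var\,Y\le\sum_w\E[(Y-Y^w)^2]$, whenever $Y$ and $Y^w$ are functions of the variables and $Y^w$ does not depend on the variable of index $w$.

\paragraph{Masking items and targets.}
Fix $T\in[k,N]$ and a design with at least one and at most $T/16$ pools. In each pool mark $\lceil N/T\rceil$ items, or all of them if there are fewer. Call the marked items \emph{maskers} and the others \emph{targets}. There are at most $N/8$ maskers, and a pool that contains a target contains at least $N/T$ maskers.

A masker is \emph{active} if its load exceeds $1/2$, which has probability $p/2$. A pool is \emph{masked} if it contains an active masker. We use the elementary bound
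\begin{equation}\label{eqn:elementary}
 1-e^{-y/2}\ge\tfrac13\min(1,y),\qquad y\ge0 .
\end{equation}
It shows that a pool containing a target is masked with probability at least $1-e^{-\lambda/2}\ge\lambda/3$.

\paragraph{Grouping the targets.}
Fix $j\in J(T)$. For each target $u$, choose $S_u\subset\cP_u$ with $|S_u|\le L-j$ and $|\cP_u\setminus S_u|\le j$. Let $H_u$ be the event that all pools of $\cP_u\setminus S_u$ are masked. It is increasing in the set of active maskers, and Harris' inequality gives
\[
 \P(H_u)\ge\pi:=(\lambda/3)^j .
\]
If $j=L$, let $Y$ be the number of targets $u$ for which $H_u$ occurs.

If $j<L$, the set $S_u$ takes at most $(1+T/16)^{L-j}\le T^{L-j}/8$ values, since $T\ge16$. Let $d=\lceil D_j\rceil\ge2$. For each value of $S_u$, form as many disjoint \emph{groups} of exactly $d$ targets with this value as possible. At most $(d-1)T^{L-j}/8\le N/8$ targets are left over, so at least $3N/4$ targets belong to groups. For a group $G$, let $Z_G$ be the number of $u\in G$ for which $H_u$ occurs, and set
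\[
 Y=\sum_G(Z_G-1)_+ .
\]
In both cases, $Y$ depends only on which maskers are active.

\begin{lemma}\label{lem:exchange}
For every decoder, $\E M\ge p\,\E Y/4$ and $\P(M=0)\le\E e^{-pY/8}$.
\end{lemma}

\begin{proof}
We work conditionally on the loads of the maskers. Suppose first that $j<L$. If $u,v$ belong to the same group and both $H_u$ and $H_v$ occur, then $u$ and $v$ lie in exactly the same unmasked pools. We can thus fix $\sum_G\lfloor Z_G/2\rfloor\ge Y/2$ disjoint pairs with this property. Call such a pair \emph{split} if one of its loads is $0$ and the other is in $(0,1/2]$. The pairs are split independently, each with probability $p(1-p)\ge p/2$.

Exchanging the two loads of a split pair changes no reading. Indeed, a masked pool reads more than $1/2$, and an unmasked pool contains both items or neither. Condition further on the set of split pairs, on the positive load in each of them, and on the loads of all other items. This determines the output of the decoder, while the positions of the defectives within the split pairs remain independent and uniform. Each split pair therefore contributes $1$ to the mean of $M$. It is classified correctly with probability at most $1/2$, independently of the other pairs. Given the loads of the maskers, $M$ thus has mean at least $pY/4$, and it vanishes with probability at most $(1-p/4)^{Y/2}\le e^{-pY/8}$.

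Suppose now that $j=L$, so that $Y$ targets lie in masked pools only. Condition on which of them have load at most $1/2$, and on the loads of all other items. This again determines the output. These low targets are independently defective with probability $p'=p/(2-p)\le1/2$, so each is misclassified independently with probability at least $p'$. A target is low with probability $1-p/2$, and $(1-p/2)p'=p/2$. Given the loads of the maskers, $M$ thus has mean at least $pY/2$, and it vanishes with probability at most $(1-p/2)^Y$.
\end{proof}

The events $H_u$ may be strongly dependent. The reason for counting $(Z_G-1)_+$ is that this dependence can only increase its mean.

\begin{lemma}\label{lem:mean}
We have $p\,\E Y\ge9^{-L}F_j(T)/12$.
\end{lemma}

\begin{proof}
For $j=L$ we have $\E Y\ge7N\pi/8$, which is enough. Let $j<L$, and write $\pi_u=\P(H_u)$. Harris' inequality for the complements of the events $H_u$ gives
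\[
 \E(Z_G-1)_+=\E Z_G-1+\P(Z_G=0)\ge\sum_{u\in G}\pi_u-1+\prod_{u\in G}(1-\pi_u).
\]
The right-hand side is non-decreasing in each $\pi_u\in[0,1]$. Hence
\[
 \E(Z_G-1)_+\ge d\pi-1+(1-\pi)^d=\pi\sum_{i=1}^{d-1}\big(1-(1-\pi)^i\big)\ge\frac{d\pi}9\min(1,d\pi).
\]
In the last step we kept the $\lfloor d/2\rfloor\ge d/3$ terms with $i\ge d/2$ and used \eqref{eqn:elementary}. There are at least $3N/(4d)$ groups, and $d\ge D_j$. Therefore $p\,\E Y\ge k\pi\min(1,D_j\pi)/12$.
\end{proof}

\begin{lemma}\label{lem:variance}
If every pool has at most $s$ items, then $\Var\,Y\le2L^2s\,\E Y$.
\end{lemma}

\begin{proof}
Let $Y^w$ be the value of $Y$ when the masker $w$ is made inactive. This operation unmasks at most $L$ pools, so it destroys at most $Ls$ of the events $H_u$. Hence $0\le Y-Y^w\le Ls$.

An event $H_u$ that occurs is destroyed by at most $L$ choices of $w$, because $w$ must be the only active masker in some pool of $u$. For $j=L$, this gives $\sum_w(Y-Y^w)\le LY$. For $j<L$, a group with $Z_G\le1$ contributes nothing to this sum, and any other group contributes at most $LZ_G\le2L(Z_G-1)$. In both cases $\sum_w(Y-Y^w)^2\le Ls\cdot2LY$, and we conclude by the Efron--Stein inequality.
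\end{proof}

\begin{theorem}\label{thm:lower}
Let $T\in[k,N]$. Every algorithm with at most $T/C$ tests satisfies
\[
 \E M\ge\frac{F(T)}C\qquad\text{and}\qquad\P(M\ge1)\ge\frac{F(T)}{F(T)+C}.
\]
If its decoder is local, then moreover $\E M\ge F^\loc(T)/C$.
\end{theorem}

\begin{proof}
We discard empty pools. If no pool remains, then $\E M\ge k$ and $\P(M=0)\le(1-p)^N\le1/(1+k)$. This is enough, since $F\le F^\loc\le k$. Assume now that there are between $1$ and $\gamma T$ pools, where $\gamma=1/(16(L+1))$. The first bound follows from Lemmas~\ref{lem:exchange} and~\ref{lem:mean}, with $j$ attaining the maximum in the definition of $F$.

For the second bound, let $s=\lceil N/(\gamma T)\rceil$, and cut each pool $t$ into $\lceil|t|/s\rceil$ disjoint pools of at most $s$ items. Each item still lies in at most $L$ pools, and the new readings determine the old ones. It is therefore enough to treat the new design. It has at most $\gamma T+LN/s\le T/16$ pools, and $ps\le2/\gamma$.

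Define $Y$ for this design, and put $W=pY/8$. Lemmas~\ref{lem:mean} and~\ref{lem:variance} give $\E W\ge F(T)/C$ and $\Var\,W\le C\,\E W$. By Lemma~\ref{lem:exchange} and the Cauchy--Schwarz inequality,
\[
 \P(M\ge1)\ge\E(1-e^{-W})\ge\E\frac W{1+W}\ge\frac{(\E W)^2}{\E[W(1+W)]}\ge\frac{\E W}{\E W+1+C}.
\]

Finally, suppose that the decoder is local, and return to the original design. The term $j=L$ of $F^\loc$ is covered by the first bound, so let $j\in J(T)$ with $j<L$. Take a target $u$ in a group, and another member $v$ of that group. On $H_u$, the two assignments $(X_u,X_v)=(x,0)$ and $(0,x)$, with $0<x\le1/2$, give the same reading in every pool of $u$. Indeed, the pools of $S_u$ contain both items, and the other pools of $u$ are masked. The verdict on $u$ is therefore wrong for one of the two assignments. Hence $u$ is misclassified with probability at least $\pi p(1-p)/2\ge\pi p/4$. Summing over $u$ gives $\E M\ge3k(\lambda/3)^j/16$.
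\end{proof}

\begin{remark}\label{rem:anylaw}
Theorem~\ref{thm:lower} holds for any common law of the positive loads, and in particular for binary tests. Such a load is a non-decreasing function of a uniform one, so its readings are functions of the readings studied here. The theorem also holds for randomized algorithms with at most $T/C$ tests, by conditioning on their randomness.
\end{remark}

\section{Asymptotics of the number of tests at \texorpdfstring{$L$}{L} fixed}\label{sec:threshold}

We now fix $\nu>1$ and let $N\to\infty$ with $k=N^{1/\nu}$. Set $\tau_0=\nu/L$, $\tau_L=1+1/L$, and
\[
 \tau_j=\min\Big\{1+\frac1j,\ \frac{\nu+2j+1}{L+j},\ \frac\nu{L-j}\Big\}\quad(1\le j<L),\qquad
 \tau=\min\Big\{\nu,\ \max_{0\le j\le L}\tau_j\Big\}.
\]

\begin{theorem}\label{thm:threshold}
If $T_N/k^\tau\to\infty$, there are algorithms with at most $T_N$ tests for which $\E M\to0$. If $T_N/k^\tau\to0$, then $\P(M=0)\to0$ for all algorithms with at most $T_N$ tests.
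\end{theorem}

\begin{proof}
For $j<L$, we have $j\in J(T)$ if and only if $T<k^{\nu/(L-j)}$. Moreover, $F_L(T)=(k^{\tau_L}/T)^L$, and for $1\le j<L$,
\[
 F_j(T)=\min\Big\{\Big(\frac{k^{1+1/j}}T\Big)^j,\ \Big(\frac{k^{(\nu+2j+1)/(L+j)}}T\Big)^{L+j}\Big\}.
\]

Suppose that $T_N/k^\tau\to\infty$. If $\tau=\nu$, use individual testing. Otherwise, let $T=Ak^\tau$, where $A\to\infty$ so slowly that $T\le N$ and $CT\le T_N$. As $T>k^{\tau_0}$, we have $0\notin J(T)$. If $j\in J(T)$ and $j<L$, then $k^{\tau_j}<T<k^{\nu/(L-j)}$, so $\tau_j$ is one of the first two entries in its definition. Hence $F_j(T)\le1/A$, and this also holds for $j=L$. Theorem~\ref{thm:upper} gives $\E M\le C/A$.

Suppose that $T_N/k^\tau\to0$. Since $\tau>1$, we can take $T=k^\tau/A$, where $A\to\infty$ so slowly that $T\ge k$ and $T_N\le T/C$. Choose $j$ with $\tau_j\ge\tau$. Then $j\in J(T)$. We have $F_j(T)\ge A$ if $j\ge1$, and $F_j(T)=k$ if $j=0$. Thus $F(T)\to\infty$, and Theorem~\ref{thm:lower} applies.
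\end{proof}

For example, when $L=3$ the exponent has the following seven pieces.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccccc}
 \nu&(1,\frac43]&[\frac43,\frac53]&[\frac53,\frac52]&[\frac52,3]&[3,5]&[5,6]&[6,\infty)\\ \hline
 \tau&\nu&\frac43&1+\frac\nu5&\frac32&\frac{\nu+3}4&2&\frac\nu3
\end{array}
\]
On a flat piece, the number of non-defective items can be multiplied by a power of $k$ without changing the order of the number of tests.

\section{Optimal choice of the batch size as a function of \texorpdfstring{$p$}{p}}\label{sec:efficiency}

We turn to the criterion behind \eqref{eqn:JM}. For $\alpha\in(0,1)$, let $E^*_\alpha(p)$ be the infimum of the efficiency over all batch sizes $N\ge1/p$ and all algorithms with $\E M\le\alpha$. The condition $N\ge1/p$ excludes batches so small that no test is needed. Let $E^\loc_\alpha(p)$ be the same infimum over algorithms with a local decoder. Set
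\[
 \ell=\max\Big(2L-1,\ \Big\lfloor\frac{L^2}4\Big\rfloor+L-1\Big),\qquad
 \ell_\loc=\Big\lfloor\frac{(L+1)^2}4\Big\rfloor+1 .
\]
These numbers are equal for $L\le5$, and $\ell-\ell_\loc=\lfloor L/2\rfloor-2$ for $L\ge4$.

\begin{theorem}\label{thm:efficiency}
Fix $L\ge2$ and $\alpha\in(0,1)$. As $p\to0$,
\[
 E^*_\alpha(p)\asymp p^{1-1/\ell}\qquad\text{and}\qquad E^\loc_\alpha(p)\asymp p^{1-1/\ell_\loc},
\]
with implied constants depending only on $L$ and $\alpha$. Both orders are attained by polynomial designs, without false positives.
\end{theorem}

\begin{proof}
\emph{Constructions.} Let $j=\lfloor L/2\rfloor$, and let $\eta\in(0,1)$ be a small constant. In each of the two cases below, $n$ is a prime in $[\eta\Lambda^{j+1},2\eta\Lambda^{j+1}]$.
\begin{itemize}
 \item For the counting decoder, take $\Lambda=p^{-1/\ell_\loc}$, $m=L-j+1$ and $h=n$. Note that $(j+1)m=\ell_\loc+j$.
 \item For the matching decoder with $L\ge4$, take $\Lambda=p^{-1/\ell}$, $m=L-j+2$ and $h=\lceil\Lambda^{j-2}\rceil$. Note that $j\le m\le L$ and $(j+1)(m-1)+j-2=\ell+j$.
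\end{itemize}
In both cases $k=phn^{m-1}$ and $\mu=k/n$ satisfy
\[
 \eta^L\Lambda^j\le k\le2^L\eta\Lambda^j,\qquad \eta^L/\Lambda\le\mu\le2^L/\Lambda .
\]
For small $p$ we have $k\ge1$, $n\ge L$ and $h\le n$. Proposition~\ref{prop:poly} gives $\E M\le C\eta$, which is at most $\alpha$ for a suitable $\eta$. The efficiency is $Ln/N=Lp/\mu\le L\eta^{-L}p\Lambda$. For $L\le3$ we have $\ell=\ell_\loc$, so the first construction serves for both claims.

\emph{Lower bounds.} Consider an algorithm with $T_0$ tests and $\E M\le\alpha$, and let $p$ be small. There are at most $(T_0+1)^L$ possible sets $\cP_u$. We can thus form at least $(N-(T_0+1)^L)/2$ disjoint pairs of items with identical pools. Exchanging the loads in such a pair changes no reading. As in Lemma~\ref{lem:exchange}, each pair contributes at least $2p(1-p)$ to $\E M$, so
\[
 \alpha\ge(1-p)\,k\,\big(1-(T_0+1)^L/N\big).
\]
Since $k\ge1$, this gives $(T_0+1)^L\ge(1-\alpha)N/2$ for small $p$, and in particular $T_0\ge1$.

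From now on, $C$ is the constant of Theorem~\ref{thm:lower}. Choose $A=A(L,\alpha)\ge C$ such that $N\le(AT_0)^L$, and set $T_1=\max(k,AT_0)$ and $T=CT_1$. If $T>N$ and $p<1/C$, the efficiency exceeds $1/(CA)$ and we are done. Otherwise, Theorem~\ref{thm:lower} gives $F(T_1)\le C$. If $T_1=k$, this means $k\le C$, and hence $N\le k^L\le C^L$, which is impossible for small $p$. So $T=CAT_0$.

We have $0\notin J(T_1)$, $J(T)\subset J(T_1)$, and $F_j(T)\le F_j(T_1)/C$ for $j\ge1$. Therefore
\begin{equation}\label{eqn:constraints}
 N\le T^L\qquad\text{and}\qquad F(T)\le1 .
\end{equation}
For a local decoder, the same argument gives $F^\loc(T)\le1$.

Put $\Lambda=T/k\ge1$. The efficiency equals $p\Lambda/(CA)$. It thus suffices to prove that $1/p\le\Lambda^\ell$, and that $1/p\le\Lambda^{\ell_\loc}$ for a local decoder. Since $F_L(T)\le1$, there is a least $j\in\{1,\dots,L\}$ with $k\le\Lambda^j$.

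If $D_{j-1}\le1$, then
\[
 \frac1p=\frac Nk\le\frac{T^{L-j+1}}k=k^{L-j}\Lambda^{L-j+1}\le\Lambda^{(j+1)(L-j)+1}\le\Lambda^{\ell_\loc}\le\Lambda^\ell .
\]
If $D_{j-1}>1$, then $j\ge2$ by \eqref{eqn:constraints}, and $k\lambda^{j-1}>1$ by the minimality of $j$. This contradicts $F^\loc(T)\le1$, so the case does not occur for a local decoder. In general, $F_{j-1}(T)\le1$ forces $kD_{j-1}\lambda^{2j-2}\le1$, that is,
\[
 \frac1p\le k^{L-j-1}\Lambda^{L+j-1}.
\]
The right-hand side is at most $\Lambda^{j(L-j)+L-1}$ if $j<L$, and at most $\Lambda^{2L-1}$ if $j=L$. Both exponents are at most $\ell$.
\end{proof}

\section{Comparison with earlier algorithms}

The table gives the denominator $a$ in the efficiency $p^{1-1/a}$, under the criterion $\E M\le\alpha$.
\[
\begin{array}{l|cccccccc}
 L&2&3&4&5&6&7&8&10\\ \hline
 \text{square grid, }\eqref{eqn:JM}&3&4&5&6&7&8&9&11\\
 \text{best with a local decoder}&3&5&7&10&13&17&21&31\\
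 \text{best with any decoder}&3&5&7&10&14&18&23&34
\end{array}
\]
Joly and Mallein remark that their local rule gives up some accuracy for simplicity. Under this criterion, locality costs at most a constant factor for $L\le5$, and a power of $1/p$ for $L\ge6$.

\begin{remark}
No decoder improves the order \eqref{eqn:JM} on a square grid, or on any design with $T_0$ tests and $N\le T_0^2$. Indeed, use the notation of the last proof. If $k\le\Lambda^{L-1}$, then $1/p\le T^2/k\le\Lambda^{L+1}$. Otherwise, $F(T)\le1$ forces $D_{L-1}\le\Lambda^{L-1}$, and $1/p=\Lambda D_{L-1}\le\Lambda^L$.
\end{remark}

\begin{remark}\label{rem:rate}
The criterion $\E M\le\alpha$ counts errors per batch. For $L\ge3$, the optimal batches are smaller than those of \cite{JM20} at the same $p$, so the permitted error rate per defective, $\alpha/k$, tends to zero more slowly.

If one fixes instead a small rate $\epsilon$ and requires $\E M\le\epsilon k$, the square grid already has the optimal order. To see this, apply Theorem~\ref{thm:lower} with $T$ defined by $\lambda^{L-1}=2C\epsilon\le1$. For $p<\lambda^L$ we have $D_{L-1}\lambda^{L-1}=\lambda^L/p>1$, so $F(T)\ge2C\epsilon k$. More than $T/C$ tests are then needed. The efficiency is thus at least of order $p\,\epsilon^{-1/(L-1)}$, for every batch size $N\ge1/p$.
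\end{remark}

\begin{remark}
By Remark~\ref{rem:anylaw}, the lower bound in Theorem~\ref{thm:threshold} applies to binary tests. For $2-1/L<\nu<2+1/(L-1)$, it is at least $k^{1+\nu/(2L-1)}$, which exceeds \eqref{eqn:binary} by a power of $k$. In this range it appears to conflict with the constant-$L$ case of \cite[Theorem~3.3]{GHP20}, according to which the order \eqref{eqn:binary} suffices with probability bounded away from zero. That statement concerns a fixed number of defectives, whereas ours concerns independent items. We have not carried out the transfer between the two models, and our proofs use no result of \cite{GHP20}.
\end{remark}

\section{Limits of the model and open questions}

\paragraph{Finite precision.}
Suppose that the positive loads are rounded up to $K$ equally likely levels, as in \cite{JM20}. Our lower bounds remain valid. Two defectives share a level with probability at most $k^2/(2K)$. Outside this event, both decoders return the same answer as with continuous loads, because they only compare readings with each other and with $0$. The threshold $k^\tau$ for $\P(M=0)\to1$ is therefore unchanged when $K/k^2\to\infty$. We do not know the threshold when $K$ is a smaller power of $k$. Noise and dilution are not treated here.

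\paragraph{Constants.}
The constants in our bounds grow quickly with $L$, so the results do not determine the best design at a given practical prevalence. It remains open whether $p^{-1+1/\ell}E^*_\alpha(p)$ converges as $p\to0$, and what replaces \eqref{eqn:F} when $L$ grows with $N$.

\paragraph{Explicit designs.}
The designs of Theorem~\ref{thm:efficiency} are explicit, but the general bound $CF(T)$ of Theorem~\ref{thm:upper} uses a random one. It would be interesting to know whether polynomial designs attain it for all parameters.

\end{document}
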